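# The Price of Mixing over Variance Functions in Adaptive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown variance function in regression is commonly handled by integrating the normal likelihood over a list of candidates. The risk bound of Yang (2000) for combining regression procedures in this way has a term for learning the variance function, which can far exceed the risk of the best procedure. We ask whether the estimator really pays this term. Suppose that the candidate variances lie in an interval whose endpoints have ratio $\kappa$, and that the true variance does not exceed the upper endpoint. For every prior on the candidates, however rich or wrong, we show that the integrated likelihood ratio against the true regression function has exponentially small moments of all positive orders below $1/\kappa$.

Consequently, with sample splitting and weights $j^{-\nu}$ on the procedures, the variance term can be deleted when $\nu>\kappa$. When $\nu<\kappa$ it is attained in the worst case. Without sample splitting, it can be replaced by $(\log n)/n$ for a fixed number of procedures, but not for polynomially many. The same inequality gives posterior convergence rates for general priors on the regression function, uniformly over all priors on the variance function with the given range. The upper bounds extend to mixing over symmetric heavy-tailed error distributions, and they fail for a bivariate response.

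*Keywords:* Combined procedures, heteroscedasticity, integrated likelihood, nuisance parameter, posterior convergence rate.

*AMS subject classifications.* Primary 62G08; secondary 62C10, 62G20.

**1. Introduction.** When the noise level changes with the explanatory variable, a likelihood method for estimating the regression function must also model the variance function. Yang (2000) combined a countable collection of regression procedures by mixing normal likelihoods over pairs consisting of a procedure and a variance function. His risk bound is, up to a constant, the risk of the best procedure, plus a penalty for its weight, plus the rate at which the variance function can be learned. He noted that the last term can dominate. For monotone variance functions it is $n^{-2/3}$, which would spoil a procedure converging at rate $n^{-4/5}$.

The same term appears in Bayesian nonparametrics. The general theory of Ghosal, Ghosh and van der Vaart (2000) treats the mean and the nuisance parameter jointly, and so gives the slower of their two rates. See Hu (2010) for heteroscedastic regression. Faster rates for regression coefficients have been obtained under conditions on the nuisance prior and the true nuisance parameter (Norets (2015), Chae, Lin and Dunson (2019), Jeong and Ghosal (2021)). Misspecified error models are treated by Kleijn and van der Vaart (2006), and surrogate variances by Seizilles and Siebel (2026).

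The estimation problem itself does not require the term. Exponential weights at a fixed temperature avoid it by not modeling the variance at all (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008), Audibert (2009)). Our question is whether *the likelihood mixture* pays it. There are reasons to expect that it does. A rich list contains variance functions that give high precision to exactly those observations which favor a wrong procedure. Moreover, a nuisance prior can make a Bayes estimate of location inconsistent (Diaconis and Freedman (1986)), and a wrong variance model can badly mislead Bayesian regression (Grünwald and van Ommen (2017)).

We show that neither the size of the list nor its distance from the truth is harmful by itself. The tool is a moment inequality for a ratio of integrated likelihoods, which holds for every prior on variance functions with a given range. It needs no entropy, smoothness or prior mass condition, and it allows procedures that are updated with the data. The price returns only through the collection of procedures, and we find the critical tail exponent of their weights.

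Several ingredients are borrowed. For ordinary likelihood ratios, a bound on a fractional moment is the central condition of van Erven et al (2015). Sums of powers of prior weights were used by Barron and Cover (1991), Walker (2004) and Zhang (2006). Our lower bounds adapt the overfitting mechanism of Grünwald and Langford (2007). Conditioning on absolute residuals is familiar from the symmetric location problem (van der Vaart (1998), Section 25.8). The main inequality combines Lindeberg's replacement method with a rearrangement inequality of the type in Anderson (1955) and Brascamp, Lieb and Luttinger (1974).

Section 2 fixes the notation. Section 3 contains the inequality and the upper and lower risk bounds. General priors on the regression function are treated in Section 4, with examples in Section 5. Section 6 concerns unknown error distributions, and Section 7 the limits of the results. Section 8 contains the proofs.

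**2. Some setups.** Let $Z_l=(X_l,Y_l)$, $l\ge1$, be i.i.d. with
$$Y_l=u(X_l)+\varepsilon_l .$$
Given $X_l=x$, the error is normal with mean zero and variance $\sigma^2(x)$, where $0<\sigma(x)\le\overline\sigma$. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and $\phi_{t,\varsigma}$ for the normal density with mean $t$ and variance $\varsigma^2$. A $\sigma$-field $\mathcal F_0$, independent of the $Z_l$, represents a training sample.

Let $\Xi=\{\sigma_k^2\}$ be a measurable family of candidate variance functions with $0<\underline\sigma\le\sigma_k(x)\le\overline\sigma$. Let $\omega$ be any probability distribution of the index $k$. The family need not be countable, and it need not contain or approximate $\sigma^2$. Put
$$\alpha=\overline\sigma^{-2},\qquad \beta=\underline\sigma^{-2},\qquad \kappa=\beta/\alpha .$$
The integrated likelihood of residuals $r_1,\dots,r_i$ is
$$m_i(r_1,\dots,r_i)=\int\prod_{l=1}^i\phi_{0,\sigma_k(X_l)}(r_l)\,\omega(dk).$$

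A sequence $v=(v_1,v_2,\dots)$ of estimators is *predictable* if $v_l$ is determined by $\mathcal F_0$ and $Z_1,\dots,Z_{l-1}$. For such a sequence, let $d_l=u(X_l)-v_l(X_l)$ and
$$\Lambda_i(v)=\frac{m_i(\varepsilon_1+d_1,\dots,\varepsilon_i+d_i)}{m_i(\varepsilon_1,\dots,\varepsilon_i)},\qquad D_i=\sum_{l=1}^i d_l^2,$$
with $\Lambda_0=1$. A single function is identified with a constant sequence.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the sample size, $P_X$, $u$, $\sigma$, $\Xi$ or $\omega$.

**3. Risk bounds for the combined procedure.**

**3.1. The recipe.** We recall the construction of Yang (2000), which builds on the progressive mixtures of Barron (1987). Fix $2\le N\le n$. The first $n-N+1$ observations form the training sample, and the others are relabeled $Z_1,\dots,Z_{N-1}$.

Procedure $j$ has weight $\pi_j>0$, where $\sum_j\pi_j=1$, and produces a predictable sequence $v_{j,1},\dots,v_{j,N}$. We assume $|u|\le A$ and $|v_{j,l}|\le A$. The latter can be arranged by truncation without increasing any risk. The average risk of procedure $j$ is
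$$R_j=\frac1N\sum_{l=1}^N E\|v_{j,l}-u\|^2 .$$
We call the procedures *frozen* if $v_{j,l}=v_{j,1}$ for all $l$. This is the sample splitting version of the recipe, also considered by Yang.

For $0\le i<N$, define probability weights
$$W_i(j,dk)\ \propto\ \pi_j\,\omega(dk)\prod_{l=1}^i\phi_{v_{j,l}(X_l),\sigma_k(X_l)}(Y_l).$$
Their marginal is $W_i(j)\propto\pi_j\Lambda_{j,i}$, where $\Lambda_{j,i}=\Lambda_i(v_j)$. Let
$$\hat g(y|x)=\frac1N\sum_{i=0}^{N-1}\sum_j\int\phi_{v_{j,i+1}(x),\sigma_k(x)}(y)\,W_i(j,dk).$$
The estimator $\hat u(x)$ is the mean of a normal density closest to $\hat g(\cdot|x)$ in Hellinger distance, among those with $|t|\le A$ and $\underline\sigma\le\varsigma\le\overline\sigma$. For countable $\Xi$, Yang proved
$$E\|\hat u-u\|^2\le C\Big\{V_N+\inf_j\Big(R_j+\frac1N\log\frac1{\pi_j}\Big)\Big\},\qquad V_N=\inf_k\Big(\frac1N\log\frac1{\omega_k}+\|\sigma^2-\sigma_k^2\|^2\Big). \tag{1}$$
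He also suggested using the mean of $\hat g(\cdot|x)$, which is easier to compute. Theorems 2 and 3 hold for both versions of $\hat u$.

**3.2. An inequality for the integrated likelihood.**

THEOREM 1: *For $0<s\le1/\kappa$, let*
$$c_s=\frac{\alpha s(1-s\kappa)}{2(1+s-s\kappa)},\qquad C_s=\frac{\beta s(1+s)}{2(1+s-s\kappa)} .$$
*For every $\Xi$ and $\omega$, every predictable sequence $v$ and every $i$,*
$$E\big[\Lambda_i(v)^s\,e^{c_sD_i}\big]\le1,\qquad E\big[\Lambda_i(v)^{-s}\,e^{-C_sD_i}\big]\le1 . \tag{2}$$
*Both inequalities hold conditionally on $\mathcal F_0$ and the design points. No bound on $u$ or $v$ is required.*

REMARKS:

1. If the variance is known and constant, so that $\kappa=1$ and $\sigma\equiv\overline\sigma$, both are equalities.

2. The range of $s$ is the best possible. If $\sigma\equiv\overline\sigma$, the only candidate is $\underline\sigma^2$, and $v$ and the design are fixed, then $E\Lambda_i^s=\exp\{\beta s(s\kappa-1)D_i/2\}$.

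3. The theorem cannot be obtained by bounding the likelihood ratio uniformly in $k$. Over all variance functions, the supremum of its logarithm is of order $\sum_l|\varepsilon_ld_l|$ when the $d_l$ are small and $\kappa>1$. We use the fact that the numerator and the denominator are integrated against the same $\omega$.

**3.3. Risk bound.** Fix $0<s<1/\kappa$ and put
$$K_j=\log\Big(\pi_j^{-s}\sum_{j'}\pi_{j'}^s\Big).$$

THEOREM 2: *There is a constant $C$, depending only on $A$, $\underline\sigma$, $\overline\sigma$ and $s$, such that the following hold for all $\sigma$, $\Xi$ and $\omega$.*

*(i) If the procedures are frozen, then*
$$E\|\hat u-u\|^2\le C\inf_j\Big\{R_j+\frac{1+K_j}{N}\Big\}.$$

*(ii) For $M$ arbitrary procedures with equal weights,*
$$E\|\hat u-u\|^2\le CM\Big\{\min_jR_j+\frac{\log(2MN)}{N}\Big\}.$$

*(iii) For arbitrary procedures and weights, the estimator*
$$\tilde u=\sum_jW_{N-1}(j)\,\frac1{N-1}\sum_{l=1}^{N-1}v_{j,l},$$
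*which uses only the final weights, satisfies $E\|\tilde u-u\|^2\le C\inf_j\{R_j+K_j/N\}$.*

REMARKS:

1. Equal weights give $K_j=\log M$. If $\pi_j\propto j^{-\nu}$ with $\nu>\kappa$, any $s\in(1/\nu,1/\kappa)$ gives $K_j=O(1+\log j)$.

2. Given any probability weights $\lambda_j$, the choice $\pi_j\propto\lambda_j^{1/s}$ gives $K_j=\log(1/\lambda_j)$. Part (iii) is then the bound (1) for the weights $\lambda_j$, with $V_N$ deleted.

3. Since (2) is conditional, $\Xi$ and $\omega$ may depend on the training sample. Any number of preliminary variance estimates can therefore be put in the list.

**3.4. When the price is paid.** The next result shows that the restrictions in parts (i) and (ii) are needed.

THEOREM 3: *Let $\kappa>1$, let $X$ be uniform on $[0,1]$, and let $u\equiv0$ and $\sigma\equiv\overline\sigma$. Let $\rho=\rho_N\le1/2$ satisfy $N\rho/\log N\to\infty$. There are weighted lists of two nondecreasing variance functions, one of them the true one, with $V_N\asymp\rho$ and the following property. In each of the two cases below, there are procedures, depending on $N$ and including one with zero risk, for which*
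$$E\|\hat u-u\|^2\ge c\rho\quad\text{for all large }N .$$

*(i) The procedures are frozen and $\pi_j\propto j^{-\nu}$, for any given $1<\nu<\kappa$.*

*(ii) The procedures have equal weights, and their number is at most a fixed power of $N$.*

Thus $\kappa$ is the critical exponent for frozen procedures. Above it, no list of variance functions affects the order of the risk bound. Below it, the term $V_N$ in (1) is attained. Taking $\rho=N^{-1/2}$ in case (ii) shows that some positive power of $M$ is necessary in Theorem 2(ii).

**4. General priors on the regression function.** In this section the design $x_1,\dots,x_n$ is fixed, there is no training sample, and $u$ need not be bounded. Let $\|v\|_n^2=n^{-1}\sum_l v(x_l)^2$. Give the regression function a prior $\Pi$, independent of the prior $\omega$ on the variance function. Its marginal posterior is the ordinary one,
$$\Pi(dv|Y)\propto\Lambda_n(v)\,\Pi(dv).$$

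Let $H_s(\epsilon)$ be the infimum of $\log\sum_j\pi_j^s$ over all countable decompositions $\Pi=\sum_j\pi_j\Pi_j$ in which each $\Pi_j$ is a probability measure carried by a set of $\|\cdot\|_n$-diameter at most $\epsilon$. If $M$ such sets cover the support of $\Pi$, then $H_s(\epsilon)\le\log M$.

THEOREM 4: *Let $0<s<1/\kappa$. There is a constant $C$, depending only on $\underline\sigma$, $\overline\sigma$ and $s$, such that for all $u$, $\sigma$, $\Pi$, $\Xi$, $\omega$ and $\epsilon>0$,*
$$E\int\|v-u\|_n^2\,\Pi(dv|Y)\le C\Big\{\epsilon^2+\frac{H_s(\epsilon)}n+\frac1n\log\frac1{\Pi(\|v-u\|_n\le\epsilon)}\Big\}.$$

REMARKS:

1. The right side involves only the prior on the regression function. If its support has entropy $O(n\epsilon_n^2)$ at scale $\epsilon_n$ and $\Pi(\|v-u\|_n\le\epsilon_n)\ge e^{-Cn\epsilon_n^2}$, the posterior converges at rate $\epsilon_n$. This holds even when the posterior of the variance function is inconsistent.

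2. If $\omega$ also charges functions outside the stated range, the theorem applies to the posterior conditioned on $\underline\sigma\le\sigma_k\le\overline\sigma$, provided this event has positive prior probability.

**5. An illustration.**

1. *Monotone variance functions.* Let $\Xi$ be any net of the nondecreasing variance functions with the given range, and let $N=\lfloor n/2\rfloor$. Take a fixed finite collection of equally weighted procedures, one of which converges at rate $n^{-4/5}$. The rate that Yang obtains from (1) is $n^{-2/3}$. By Theorem 2(ii), the same estimator converges at rate $n^{-4/5}$, whether or not the true variance function is monotone. By Theorem 2(i), the frozen version attains even the parametric rate $1/n$ when one of the procedures does.

2. *Sparse linear regression.* Let $x_l\in[-1,1]^p$ with $p\ge\max(n,9)$. Let $u(x)=\theta_0^Tx$, where $\theta_0\in[-1,1]^p$ has support $S_0\neq\emptyset$. Under $\Pi$, choose a support $S$ with probability proportional to $p^{-a|S|}$, where $a>3\kappa$, and choose the coefficients in $S$ uniformly from $[-1,1]^S$.

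Take $\epsilon=n^{-1/2}$ and $s=3/a$. For nonempty $S$, cut $[-1,1]^S$ into $\lceil2|S|\sqrt n\,\rceil^{|S|}\le p^{2|S|}$ equal cubes. Each has $\|\cdot\|_n$-diameter at most $\epsilon$. The normalizing constant $(1+p^{-a})^p$ of the prior lies in $[1,e]$, so
$$e^{H_s(\epsilon)}\le\sum_Sp^{-|S|}\le e,\qquad \Pi(\|v-u\|_n\le\epsilon)\ge e^{-1}p^{-(a+2)|S_0|}.$$
Theorem 4 bounds the posterior risk by $C|S_0|(\log p)/n$ for all $\sigma$ and $\omega$.

For a similar prior, Theorem 3 of Jeong and Ghosal (2021) gives the larger of this rate and the squared prior concentration rate of the variance function. They remove the second rate under further conditions. Here only the bounds on the variances are assumed.

**6. Mixing over error distributions.** The shape of the error distribution may also be unknown and may vary with $x$. Let $\psi$ be even, Lipschitz with constant 1, and strictly increasing on $[0,\infty)$, with $\psi(0)=0$. For $0<a\le b$, let $\mathcal E$ be the class of even densities $f$ such that $fe^{a\psi}$ is nonincreasing and $fe^{b\psi}$ is nondecreasing on $[0,\infty)$.

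Replace $\phi_{0,\sigma_k(x)}$ throughout by candidate conditional densities $f_k(\cdot|x)\in\mathcal E$. Now $u(x)$ is the center of symmetry of the response, and we use
$$\hat u=\frac1N\sum_{i=0}^{N-1}\sum_jW_i(j)\,v_{j,i+1}.$$

THEOREM 5: *Suppose that the true conditional error densities belong to $\mathcal E$ and satisfy $E[e^{a_0\psi(\varepsilon)}|X]\le B$ for some $0<a_0\le a$. Let $0<s<a_0/b$. Then the three bounds of Theorem 2 hold for every prior $\omega$ on the candidates, with $C$ depending only on $A,\psi,a,b,a_0,B$ and $s$.*

*If, in addition, the candidates are twice differentiable with $|(\log f_k(\cdot|x))''|\le b'$, then Theorem 4 holds for $|u|\le A$ and priors $\Pi$ on functions bounded by $A$. Its constant depends on the same quantities and on $b'$.*

With $\psi(y)=|y|$, the first statement covers double exponential errors with an arbitrary scale function bounded away from zero and infinity. With $\psi(y)=\log(1+y^2)$, both statements cover Student errors whose scale and degrees of freedom are arbitrary functions of $x$ with values in compact subsets of $(0,\infty)$. Cauchy errors are included.

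**7. Discussion.** One might attribute these results to the orthogonality of the mean and the variance in the normal model. Orthogonality is not enough, because it also holds for a bivariate response, where the posterior can be inconsistent with only two candidate regression functions.

To see this, take distinct fixed design points, $u\equiv0$ and standard normal errors in $\mathbb R^2$. Give equal weights to the constant functions $0$ and $-e_1$, where $e_1=(1,0)$. Under $\omega$, let the precision matrices at the design points be independent copies of $I+\tau n_\theta n_\theta^T$, where $n_\theta=(-\sin\theta,\cos\theta)^T$ and $\theta$ is uniform on $[-\pi/4,\pi/4]$. The integrated likelihood is a product of factors
$$h(r)\propto e^{-|r|^2/2}\,E_\theta e^{-\tau(n_\theta^Tr)^2/2}.$$
As $\tau\to\infty$,
$$\tau^{-1}\log E_\theta e^{-\tau(n_\theta^Tr)^2/2}\ \to\ -\tfrac14(|r_2|-|r_1|)_+^2 ,$$
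and the left side is at most $|r|^2/2$ in absolute value. Shifting a standard normal variable makes its absolute value strictly larger in the stochastic order. By dominated convergence, $E\log h(\varepsilon+e_1)>E\log h(\varepsilon)$ for a sufficiently large fixed $\tau$. By the law of large numbers, the posterior probability of the wrong function tends to one.

Our results require all procedures to share one prior on variance functions. They do not apply to schemes in which each procedure brings its own variance estimate, such as those of Yang (2000, Section 6.2) and Yang (2001). We have not settled the boundary case $\nu=\kappa$, or the best power of $M$ in Theorem 2(ii).

**8. Proofs of the results.** The three lemmas used below are stated and proved at the end of this section.

PROOF OF THEOREM 1: Fix $i$, write $m=m_i$, and condition on $\mathcal F_0$ and the design points. The errors are then independent, and $d_l$ is a function of $\varepsilon_1,\dots,\varepsilon_{l-1}$.

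Consider $m$ as a function $F(y)$ of one coordinate, with the others held fixed. It is a positive mixture of the functions $e^{-\tau y^2/2}$ with $\alpha\le\tau\le\beta$. Hence $F$ is even, and
$$F(y)e^{\alpha y^2/2}\ \text{ is nonincreasing in }|y|,\qquad F(y)e^{\beta y^2/2}\ \text{ is nondecreasing in }|y|. \tag{3}$$

For $0\le l\le i$, let
$$G_l=\frac{m(\varepsilon_1+d_1,\dots,\varepsilon_l+d_l,\varepsilon_{l+1},\dots,\varepsilon_i)}{m(\varepsilon_1,\dots,\varepsilon_i)},$$
so that $G_0=1$ and $G_i=\Lambda_i(v)$. Take $l\geq1$ and fix all the errors except $\varepsilon_l=y$. This fixes $d_1,\dots,d_l$, and the later shifts do not occur in $G_{l-1}$ or $G_l$. Therefore
$$G_{l-1}=\frac{F(y)}{F_0(y)},\qquad G_l=\frac{F(y+d_l)}{F_0(y)},$$
where $F$ and $F_0$ are even and satisfy (3).

Let $f$ be the density of $\varepsilon_l$. Since $\sigma\le\overline\sigma$, the function $f(y)e^{\alpha y^2/2}$ is nonincreasing in $|y|$. Lemma 1 thus applies with
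$$h_1=F^s,\qquad h_2=F_0^{-s}f,\qquad a_1=s\alpha,\qquad a_2=\alpha-s\beta .$$
Here $a_1a_2/(2(a_1+a_2))=c_s$. Writing $E_l$ for expectation over $\varepsilon_l$ alone, we get
$$E_lG_l^s\le e^{-c_sd_l^2}E_lG_{l-1}^s.$$
Multiply by $e^{c_sD_l}$, which does not depend on $\varepsilon_l$, and integrate over the other errors. This gives
$$E\big[G_l^se^{c_sD_l}\big]\le E\big[G_{l-1}^se^{c_sD_{l-1}}\big].$$
The first inequality in (2) follows by induction on $l$.

For the second, apply Lemma 1 with $h_1=F^{-s}$, $h_2=F_0^sf$, $a_1=-s\beta$ and $a_2=(1+s)\alpha$. Then $a_1+a_2=\alpha(1+s-s\kappa)>0$ and $a_1a_2/(2(a_1+a_2))=-C_s$. The same induction applies. ∎

PROOF OF THEOREM 2: Let $L_{j,i}=\sum_{l\le i}\|v_{j,l}-u\|^2$, and let $D_{j,i}$ be the quantity $D_i$ for procedure $j$. We first replace $D_{j,i}$ by $L_{j,i}$ in (2).

Given the past, $d_l^2$ lies in $[0,4A^2]$ and has mean $\|v_{j,l}-u\|^2$. Put $\chi(\lambda)=(e^{4A^2\lambda}-1)/(4A^2)$, which has the sign of $\lambda$. Convexity gives $e^{\lambda d_l^2}\le1+\chi(\lambda)d_l^2$. By successive conditioning,
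$$E\exp\{\lambda D_{j,i}-\chi(\lambda)L_{j,i}\}\le1\quad\text{for all real }\lambda .$$
Choose $s'\in(s,1/\kappa)$ and let $\theta=s/s'$. Combine (2) at $s'$ with the last display by Hölder's inequality, with weights $\theta$ and $1-\theta$. The choices $\lambda=-\theta c_{s'}/(1-\theta)$ and $\lambda=\theta C_{s'}/(1-\theta)$ cancel $D_{j,i}$ and give
$$E\big[\Lambda_{j,i}^se^{c_1L_{j,i}}\big]\le1,\qquad E\big[\Lambda_{j,i}^{-s}e^{-C_1L_{j,i}}\big]\le1, \tag{4}$$
for positive constants $c_1$ and $C_1$.

Fix any index $j^*$. Since $W_i(j)\le1$ and $s<1$,
$$W_i(j)\le W_i(j)^s\le\Big(\frac{\pi_j\Lambda_{j,i}}{\pi_{j^*}\Lambda_{j^*,i}}\Big)^s. \tag{5}$$
By Jensen's inequality and (5),
$$c_1\sum_jW_i(j)L_{j,i}\le\log\sum_jW_i(j)e^{c_1L_{j,i}}\le\log\sum_j\frac{\pi_j^s}{\pi_{j^*}^s}\Lambda_{j,i}^se^{c_1L_{j,i}}-s\log\Lambda_{j^*,i}.$$
Take expectations, and apply Jensen's inequality and (4) to each term on the right. We obtain
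$$c_1E\sum_jW_i(j)L_{j,i}\le K_{j^*}+C_1EL_{j^*,i}. \tag{6}$$
Part (iii) follows from (6) with $i=N-1$ and the convexity of the squared norm.

For the other parts, put
$$b_i=E\sum_jW_i(j)\|v_{j,i+1}-u\|^2 ,$$
and let $q\in(1,2)$ be the exponent in Lemma 2. That lemma and Jensen's inequality give, for every $x$,
$$|\hat u(x)-u(x)|^q\le\frac CN\sum_{i=0}^{N-1}\Big(\sum_jW_i(j)\big(v_{j,i+1}(x)-u(x)\big)^2\Big)^{q/2}.$$
Minkowski's inequality in $L_{2/q}$, over $x$ and the data jointly, yields
$$\big(E\|\hat u-u\|^2\big)^{q/2}\le\frac CN\sum_{i=0}^{N-1}b_i^{q/2}. \tag{7}$$

For frozen procedures, $L_{j,i}=i\|v_{j,1}-u\|^2$. Hence (6) and the bound $b_0\le4A^2$ give
$$b_i\le C\Big\{R_{j^*}+\frac{1+K_{j^*}}{i+1}\Big\}.$$
Since $q<2$, we have $N^{-1}\sum_{i<N}(i+1)^{-q/2}\le CN^{-q/2}$. Part (i) now follows from (7).

For part (ii), concavity in (7) gives $E\|\hat u-u\|^2\le(C/N)\sum_ib_i$. Let
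$$T=\log\sum_{j=1}^M\sum_{i=0}^{N-1}\Big(\Lambda_{j,i}^se^{c_1L_{j,i}}+\Lambda_{j,i}^{-s}e^{-C_1L_{j,i}}\Big),\qquad \Gamma=2T+C_1L_{j^*,N}+4c_1A^2 .$$
Then $T\ge0$, and $ET\le\log(2MN)$ by (4). The increments of $L_{j,i}$ are at most $4A^2$, so (5) shows that
$$W_i(j)\le\min(1,e^{\Gamma-c_1y})\quad\text{for } L_{j,i}\le y\le L_{j,i+1}.$$
Consequently, for each $j$,
$$\sum_{i=0}^{N-1}W_i(j)(L_{j,i+1}-L_{j,i})\le\int_0^\infty\min(1,e^{\Gamma-c_1y})\,dy=\frac{\Gamma+1}{c_1}.$$
Sum over $j$, take expectations and use $EL_{j^*,N}=NR_{j^*}$. This gives part (ii). ∎

PROOF OF THEOREM 3: Let $\sigma_1=\underline\sigma$ on $[0,\rho)$ and $\sigma_1=\overline\sigma$ on $[\rho,1]$. Take $\Xi=\{\sigma^2,\sigma_1^2\}$, with weight $e^{-\kappa N\rho}$ on $\sigma^2$. Then $V_N\asymp\rho$.

Let $\Lambda_i'(v)$ be the likelihood ratio computed with $\sigma_1$ alone. By Chebyshev's inequality, with probability tending to one,
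$$\frac\beta2\sum_{l<N}\varepsilon_l^2\,1\{X_l<\rho\}\le\kappa N\rho.$$
On this event, for all $i<N$, the value $m_i(\varepsilon_1,\dots,\varepsilon_i)$ is at most twice the corresponding density under $\sigma_1$. The weight of $\sigma_1$ is at least $1/2$ for large $N$. So, on the same event,
$$\Lambda_i(v)\ge\Lambda_i'(v)/4\quad\text{for all } v \text{ and all } i<N. \tag{8}$$

Let $\xi_j(x)=\pm1$ according to the $j$th binary digit of $x$. For $j\ge2$, put
$$w_j(x)=\delta\,\xi_j(x/\rho)\ \text{ if }x<\rho,\qquad w_j(x)=\eta\sqrt\rho\ \text{ if }x\ge\rho .$$
Given $1\le\nu<\kappa$, we claim that there are constants $\delta,\eta\in(0,A]$ and $\gamma>0$ such that, with $z=i\rho$ and $J=1+\lceil e^{\gamma z}\rceil$,
$$P\Big(\max_{2\le j\le J}\Lambda_i'(w_j)\ge J^\nu e^{\eta z}\Big)\to1\quad\text{as }z\to\infty,\text{ uniformly in }\rho. \tag{9}$$

To choose the constants, let $\lambda>0$ and put
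$$\delta=E[\varepsilon\tanh(\lambda\varepsilon)],\qquad I=\lambda\delta-E\log\cosh(\lambda\varepsilon).$$
As $\lambda\to0$, we have $\delta\sim\lambda\overline\sigma^2$ and $I\sim\lambda^2\overline\sigma^2/2$, so $\beta\delta^2/(2I)\to\kappa$. Fix $\lambda$ with $\delta\le A$ and $\beta\delta^2/2>\nu I>0$. Then choose $\gamma>I$ and $\eta\in(0,A]$ with
$$\beta\delta^2/2>\nu\gamma+\eta+\alpha\eta^2 . \tag{10}$$

Let $\mathcal B=\{l\le i:X_l<\rho\}$ and $S_j=\sum_{l\in\mathcal B}\xi_j(X_l/\rho)\varepsilon_l$. Then $|\mathcal B|/z\to1$ in probability, and
$$\log\Lambda_i'(w_j)=\beta\big(\delta S_j-|\mathcal B|\delta^2/2\big)+\alpha\sum_{l\le i,\ l\notin\mathcal B}\big(\eta\sqrt\rho\,\varepsilon_l-\eta^2\rho/2\big).$$
The last term does not depend on $j$. By Chebyshev's inequality, it exceeds $-\alpha\eta^2z$ with probability tending to one.

Given $\mathcal B$ and the errors, the signs $\xi_j(X_l/\rho)$ are independent and fair. For one $j$, tilt their distribution by the density $e^{\lambda S_j}/\prod_{l\in\mathcal B}\cosh(\lambda\varepsilon_l)$. Under the tilted distribution, $S_j$ has mean
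$$\bar S=\sum_{l\in\mathcal B}\varepsilon_l\tanh(\lambda\varepsilon_l)=z(\delta+o_P(1))$$
and variance at most $Q=\sum_{l\in\mathcal B}\varepsilon_l^2=O_P(z)$. The event $|S_j-\bar S|\le2\sqrt Q$ has tilted probability at least $3/4$. Its conditional probability without tilting is therefore at least
$$\tfrac34\,e^{-\lambda(\bar S+2\sqrt Q)}\prod_{l\in\mathcal B}\cosh(\lambda\varepsilon_l)=e^{-z(I+o_P(1))}.$$
These events are conditionally independent over $j$, and $\gamma>I$. Hence, with probability tending to one, one of them occurs for some $2\le j\le J$. For that $j$,
$$\log\Lambda_i'(w_j)\ge z\big(\beta\delta^2/2-\alpha\eta^2-o_P(1)\big).$$
Together with (10), this proves (9).

We now define the procedures. In both cases, let $U_i$ be the total weight under $W_i$ of the procedures whose $(i+1)$th estimator is the zero function, and let $\bar U=N^{-1}\sum_{i<N}U_i$.

In case (i), procedure 1 is the zero function and procedure $j\ge2$ is $w_j$. On the events in (8) and (9), $U_i\le4e^{-\eta i\rho}$. Since $N\rho\to\infty$, it follows that $E\bar U\to0$.

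In case (ii), take $\nu=1$ and $\ell=\lceil2\log N/(\eta\rho)\rceil$, and let $J$ correspond to $z=\ell\rho$. Then $\ell=o(N)$, and $J$ is at most a power of $N$. Include the zero procedure. For every $0\le h<N$ and $2\le j\le J$, include the procedure whose $l$th estimator is $0$ for $l\le h$ and $w_j$ for $l>h$. There are at most $NJ$ procedures, and each one counted in $U_i$ has $\Lambda_i=1$. For $i\ge\ell$, apply (9) to the observations $i-\ell+1,\dots,i$ and the procedures with $h=i-\ell$. By (8), one of these has $\Lambda_i\ge JN^2/4$ with probability tending to one, uniformly in $i$. On that event $U_i\le4/N$. So again $E\bar U\to0$.

In both cases, Lemma 2 with $t_0=\eta\sqrt\rho$ gives
$$|\hat u(x)-\eta\sqrt\rho|\le C\eta\sqrt\rho\;\bar U^{1/q}\quad\text{for all }x\ge\rho .$$
Since $\rho\le1/2$, we conclude that $E\|\hat u-u\|^2\ge\eta^2\rho/4$ for large $N$. ∎

PROOF OF THEOREM 4: Identify functions with their vectors of values. Write $|\cdot|$ for the Euclidean norm, $\Lambda=\Lambda_n$ and $\varrho=\sqrt n\,\epsilon$. We may assume that the right side of the bound is finite.

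Take a decomposition $\Pi=\sum_j\pi_j\Pi_j$ as in the definition of $H_s(\epsilon)$. Choose a point $v_j$ in the set carrying $\Pi_j$, and put
$$T_j=\int\frac{\Lambda(v)}{\Lambda(v_j)}\,\Pi_j(dv).$$
Choose $s'\in(s,1/\kappa)$ so close to $s$ that the number $t$ defined by $1/t=1/s-1/s'$ is at least 1. By Jensen's inequality and Lemma 3,
$$ET_j^t\le\exp\{t\beta|v_j-u|\varrho+t^2\beta\kappa\varrho^2/2\}.$$
By Theorem 1, $E\Lambda(v_j)^{s'}\le\exp\{-c_{s'}|v_j-u|^2\}$. Apply Hölder's inequality and absorb the cross term $|v_j-u|\varrho$ into the two squares. This gives
$$E\big(\Lambda(v_j)T_j\big)^s\le\big(E\Lambda(v_j)^{s'}\big)^{s/s'}\big(ET_j^t\big)^{s/t}\le\exp\{-c|v_j-u|^2+C\varrho^2\}.$$

Let $S=\int\Lambda\,d\Pi$. The posterior weight of the $j$th component is $W(j)=\pi_j\Lambda(v_j)T_j/S$. Using $W(j)\le W(j)^s$ as in the derivation of (6), we get
$$c\,E\sum_jW(j)|v_j-u|^2\le\log\sum_j\pi_j^s+C\varrho^2-sE\log S .$$
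Let $B_0=\{v:|v-u|\le\varrho\}$. By Jensen's inequality,
$$\log S\ge\log\Pi(B_0)+\int\log\Lambda(v)\,\Pi(dv|B_0).$$
For $v\in B_0$, the second inequality in (2) gives $-sE\log\Lambda(v)\le C_s\varrho^2$. Finally,
$$\int|v-u|^2\,\Pi(dv|Y)\le2\sum_jW(j)|v_j-u|^2+2\varrho^2 .$$
Combine these bounds, divide by $n$, and take the infimum over decompositions. ∎

PROOF OF THEOREM 5: We first prove (2), with different positive constants, for every $0<s<a_0/b$ and shifts $|d_l|\le2A$.

Define $F$, $F_0$ and $f$ as in the proof of Theorem 1. The functions $F$ and $F_0$ are positive mixtures of members of $\mathcal E$, so they have the two monotonicity properties defining $\mathcal E$. The one-step inequalities that we need are unchanged when $F$ or $F_0$ is multiplied by a constant. We may therefore take $F(0)=F_0(0)=1$. Then $e^{-b\psi}\le F,F_0\le1$, and the logarithms of $F$, $F_0$ and $f$ are Lipschitz with constant $b$.

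Let $(h_1,h_2)$ be either $(F^s,F_0^{-s}f)$ or $(F^{-s},F_0^sf)$. In both cases $\int h_1h_2\le\int e^{sb\psi}f\le B$. Since $h_1$ and $h_2$ are even,
$$\int h_1h_2-\int h_1(y+d)h_2(y)\,dy=\frac12\int\big(h_1(y)-h_1(y+d)\big)\big(h_2(y)-h_2(y+d)\big)\,dy . \tag{11}$$
By symmetry, we may take $0\le d\le2A$.

For the second pair, the Lipschitz property bounds the absolute value of the last integrand by $Cd^2h_1(y)h_2(y)$. Hence
$$\int h_1(y+d)h_2(y)\,dy\le e^{Cd^2}\int h_1h_2.$$

For the first pair, $h_1e^{sa\psi}$ and $h_2e^{(a-sb)\psi}$ are nonincreasing in $|y|$, and $a-sb>0$. In particular, the last integrand in (11) is nonnegative. Since $f\ge f(0)e^{-b\psi}$ is integrable, $\psi$ is unbounded. Choose $y_0>0$ with $e^{a_0\psi(y_0)}\ge2B$. Markov's inequality gives $\int_{-y_0}^{y_0}f\ge1/2$, and so $f(0)\ge1/(4y_0)$. Thus $h_1,h_2\ge c$ on $[0,1+2A]$.

It follows that, for $0\le y\le1$, both differences in (11) are at least $c(\psi(y+d)-\psi(y))$. By the Cauchy–Schwarz inequality, (11) is at least
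$$c\Big(\int_0^1\big(\psi(y+d)-\psi(y)\big)dy\Big)^2=c\Big(\int_0^d\big(\psi(1+y)-\psi(y)\big)dy\Big)^2\ge cd^2 .$$
Since $\int h_1h_2\le B$, we obtain
$$\int h_1(y+d)h_2(y)\,dy\le e^{-cd^2}\int h_1h_2.$$
The induction in the proof of Theorem 1 now gives (2). The proof of Theorem 2 for weighted averages used normality only through (2), so the first statement follows.

For the second statement, only Lemma 3 has to be replaced. We use the notation of its proof. For each candidate and each coordinate, Taylor's formula gives
$$\log f_k(w_l+e_l|x_l)-\log f_k(w_l|x_l)\le-\lambda_{k,l}\,e_l\,\mathrm{sgn}(w_l)+b'e_l^2/2,$$
where $\lambda_{k,l}\in[0,b]$ depends on $w_l$ only through $|w_l|$. The posterior distribution of $k$ given $w$ again depends only on the absolute values. Given these, the signs are independent. The conditional mean of $\mathrm{sgn}(w_l)$ is at most $b|d_l|$ in absolute value, because the true log density is Lipschitz with constant $b$. Jensen's inequality and Hoeffding's lemma therefore bound the moment in Lemma 3 by
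$$\exp\{tb^2|d||e|+(t^2b^2+tb')|e|^2/2\}.$$
The proof of Theorem 4 applies with this bound and with each $v_j$ chosen bounded by $A$. ∎

LEMMA 1: *Let $a_1$ and $a_2$ be real numbers with $a_1+a_2>0$. Let $h_1,h_2\ge0$ be even functions such that $h_1(y)e^{a_1y^2/2}$ and $h_2(y)e^{a_2y^2/2}$ are nonincreasing in $|y|$. Then, for every real $d$,*
$$\int h_1(y+d)h_2(y)\,dy\le\exp\Big\{-\frac{a_1a_2\,d^2}{2(a_1+a_2)}\Big\}\int h_1(y)h_2(y)\,dy .$$

PROOF OF LEMMA 1: Write $h_r(y)=\tilde h_r(y)e^{-a_ry^2/2}$ for $r=1,2$, and let $d'=a_1d/(a_1+a_2)$. After completing the square, the left side equals the stated exponential factor times
$$\int\tilde h_1(y+d)\,\tilde h_2(y)\,e^{-(a_1+a_2)(y+d')^2/2}\,dy .$$
This is the integral of a product of translates of three nonnegative even functions, each nonincreasing in $|y|$. We must show that it does not decrease when the translations are removed. Writing each function as the integral of the indicators of its level sets reduces this to the case of three intervals. The intersection of three intervals is no longer than the shortest one, with equality when they have a common center. ∎

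LEMMA 2: *Let $1/q=1/2+1/(4\kappa)$. Let $\mu$ be a probability measure on $[-A,A]\times[\underline\sigma,\overline\sigma]$, and let $g=\int\phi_{t,\varsigma}\,d\mu$. Suppose $(\hat t,\hat\varsigma)$ minimizes the Hellinger distance between $g$ and $\phi_{t,\varsigma}$ over this rectangle. Then, for every $t_0\in[-A,A]$,*
$$|\hat t-t_0|\le C\Big(\int|t-t_0|^q\,d\mu\Big)^{1/q},$$
*where $C$ depends only on $A$, $\underline\sigma$ and $\overline\sigma$. The same holds if $\hat t$ is the mean of $g$.*

PROOF OF LEMMA 2: The last statement is Jensen's inequality. For the first, translate so that $t_0=0$. All the means then lie in $[-2A,2A]$. Put
$$T=\Big(\int|t|^qd\mu\Big)^{1/q},\qquad g_\lambda=\int\phi_{\lambda t,\varsigma}\,d\mu\quad(0\le\lambda\le1),\qquad \zeta=\sqrt{\phi_{0,\hat\varsigma}}-\sqrt{\phi_{\hat t,\hat\varsigma}}\,.$$
Minimality gives $\int\sqrt{g_1}\,\zeta\le0$, and hence
$$\int\sqrt{g_0}\,\zeta\le\int\big|\sqrt{g_1}-\sqrt{g_0}\big|\,|\zeta| . \tag{12}$$
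By Lemma 1 with $a_1=a_2=\alpha/2$, the left side is at least
$$(1-e^{-\alpha\hat t^2/8})\int\sqrt{g_0\,\phi_{0,\hat\varsigma}}\,.$$
Both densities in this integral are at least $\kappa^{-1/2}\phi_{0,\underline\sigma}$. So the left side of (12) is at least $c\hat t^2$.

For the right side, the mean value theorem gives $|\zeta(y)|\le C|\hat t|e^{-\alpha y^2/4+C|y|}$. By Hölder's inequality and the boundedness of the normal densities,
$$|\partial_\lambda g_\lambda(y)|\le\beta(|y|+2A)\int|t|\,\phi_{\lambda t,\varsigma}(y)\,d\mu\le C(1+|y|)\,T\,g_\lambda(y)^{1-1/q}.$$
Since $g_\lambda(y)\ge c\,e^{-\beta(|y|+2A)^2/2}$, it follows that
$$\big|\partial_\lambda\sqrt{g_\lambda(y)}\big|\le C(1+|y|)\,T\,g_\lambda(y)^{-1/(4\kappa)}\le CTe^{\alpha y^2/8+C|y|}.$$
Integrating over $\lambda$ and $y$ bounds the right side of (12) by $C|\hat t|T$. Hence $|\hat t|\le CT$. ∎

LEMMA 3: *For a fixed design, vectors $d,e\in\mathbb R^n$ and $t\ge1$,*
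$$E\Big(\frac{m_n(\varepsilon+d+e)}{m_n(\varepsilon+d)}\Big)^t\le\exp\{t\beta|d||e|+t^2\beta\kappa|e|^2/2\}.$$

PROOF OF LEMMA 3: Put $w=\varepsilon+d$. The ratio equals
$$\int\exp\Big\{-\sum_l\tau_l(w_le_l+e_l^2/2)\Big\}\,\mu_w(d\tau),$$
where $\mu_w$ is the posterior distribution of the precisions $\tau_l=\sigma_k^{-2}(x_l)\in[\alpha,\beta]$ given the residuals $w$. It depends on $w$ only through $|w_1|,\dots,|w_n|$. By Jensen's inequality, the $t$th power of the ratio is at most $\int\prod_le^{-t\tau_le_lw_l}\,\mu_w(d\tau)$.

Condition on the absolute values. The signs of the $w_l$ are then independent. Let $\iota_l$ be the sign of $d_l$, with $\iota_l=1$ if $d_l=0$. The sign of $w_l$ equals $\iota_l$ with conditional probability $(1+\theta_l)/2$ for some $\theta_l\in[0,1]$. Thus
$$E\big[e^{zw_l}\,\big|\,|w_l|\big]=\cosh(z|w_l|)+\theta_l\sinh(\iota_lz|w_l|).$$
On $|z|\le t\beta|e_l|$, this is largest at $z=\iota_lt\beta|e_l|$. That bound does not involve $\tau$, so $\mu_w$ integrates out. The moment is therefore at most
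$$\prod_lE\exp\{\iota_lt\beta|e_l|w_l\}\le\exp\Big\{t\beta\sum_l|d_le_l|+t^2\beta^2\overline\sigma^2|e|^2/2\Big\}.$$
The Cauchy–Schwarz inequality and the identity $\beta\overline\sigma^2=\kappa$ give the result. ∎
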